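\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Shapley Value Fairness Beyond Linear Valuations:\\
Tight Bounds for Few Types and Bounded Fluctuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley value fairness asks for an allocation of divisible items, without money, that gives each agent a $1/\alpha$ fraction of her Shapley value in the welfare maximization game. Bei, Lu, Wu and Zhou proved that the worst-case ratio $\alpha$ is $\Theta(\ln n)$ for $n$ agents with concave valuations, and $\Theta(\min\{k,\ln\gamma,\ln n\})$ for linear valuations with $k$ agent types and value fluctuation $\gamma$. They asked for similar refinements beyond the linear case.

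We determine the dependence on all three parameters for three classes of monotone concave valuations, where $\gamma\ge2$ bounds the ratio between any two agents' values for the same bundle. For gross substitutes, which include all separable concave valuations, the worst-case ratio is $\Theta(\min\{k,\ln\gamma\cdot\ln(1+\log_\gamma n)\})$. For constant $\gamma$ and any number of types, this lowers the known guarantee from $O(\ln n)$ to $O(\ln\ln n)$. For valuations homogeneous of degree one, the ratio is $\Theta(\min\{k,\gamma,\ln n\})$. For general concave valuations with fixed $\gamma$ and any $k\ge2$, it is $(\frac12+o(1))(1-\frac1\gamma)\ln n$. In the first and third results, $n$ can be replaced by the maximum aggregate demand for an item.
\end{abstract}

\section{Introduction}

When agents turn a shared resource into value, a fair division should reflect how much each of them adds. The Shapley value~\cite{Sha53} measures this as an agent's expected marginal contribution to the optimal welfare. If money can change hands, every agent can be given exactly this amount~\cite{Mou92}. Without money this may be impossible, and Bei, Lu, Wu and Zhou~\cite{BLWZ} proposed to use the Shapley value as a benchmark. They call an allocation \emph{$\alpha$-Shapley value fair} ($\alpha$-SVF) if each agent obtains at least a $1/\alpha$ fraction of her Shapley value.

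Their main theorem gives a $(\ln n+1)$-SVF allocation for all concave valuations. As a function of $n$ alone, this is optimal up to an additive constant. Their hard instance, however, has $n$ distinct agents whose values are exponentially far apart. For linear valuations they showed that such disparity is necessary: the ratio is at most $k$ when there are $k$ types of agents, and at most $\ln\gamma+1$ when values differ by a factor of at most $\gamma$. They left open which structural properties help in broader classes of concave valuations.

As an illustration, suppose that an agency funds $n$ projects, and that no project yields more than twice as much as another from the same resources. If returns are linear, then $\alpha\le1+\ln2$. If returns diminish, or if a project needs equipment together with money, the previous guarantee grows logarithmically in $n$. Figure~\ref{fig:example} shows that these two features have quite different effects. Complementary inputs alone cost a constant factor, and diminishing returns alone cost a doubly logarithmic factor. A logarithmic loss appears when the two are combined.

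\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Inputs & Returns to scale & Guarantee in \cite{BLWZ} & This paper\\
\hline
money only & constant & $1+\ln2$ & \\
several, complementary & constant & $\ln n+1$ & at most $2$\\
money only & diminishing & $\ln n+1$ & $\Theta(\ln\ln n)$\\
several, complementary & diminishing & $\ln n+1$ & $(\frac14+o(1))\ln n$\\
\hline
\end{tabular}
\caption{Worst-case ratios when any two valuations are within a factor $\gamma=2$.}
\label{fig:example}
\end{figure}

\subsection{Our Results}

We answer the question of Bei et al.\ with matching upper and lower bounds for three classes of monotone concave valuations. Let $\alpha^*$ be the best ratio achievable on an instance. The instance has \emph{fluctuation at most $\gamma$} if $v_i(x)\le\gamma v_j(x)$ for all agents $i,j$ and bundles $x$. As in~\cite{BLWZ}, $D\le n$ denotes the maximum aggregate demand for an item.

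For \emph{general concave} valuations with fluctuation at most $\gamma$, we prove in Section~\ref{sec:concave} that
\[
\alpha^*\le\tfrac12\left(1-\tfrac1\gamma\right)\ln D+3\gamma .
\]
For every fixed $\gamma>1$, the leading coefficient is less than half of that in the bounds $\ln n+1$ and $\ln D+2$ of~\cite{BLWZ}, and it is optimal already for two agent types. If the fluctuation is unrestricted, two types and two items can force $\alpha^*\ge\ln n-O(1)$ (Appendix~\ref{app:two}). Thus no bound in terms of $k$ and $\gamma$ alone holds for all concave valuations.

Our main result concerns \emph{gross substitutes} valuations (Section~\ref{sec:subs}). This class contains all separable concave valuations, and so every concave instance with a single item. For $\gamma,n\ge2$, the worst-case ratio is
\[
\Theta\bigl(\min\{k,\ \ln\gamma\cdot\ln(1+\log_\gamma n)\}\bigr),
\]
and again $n$ can be replaced by $D$. For constant $\gamma$, this is an exponential improvement over the previous guarantee. When $k$ is unrestricted and both $\gamma$ and $\log_\gamma n$ tend to infinity, we also obtain the leading constant: the ratio is $(1+o(1))\ln\gamma\cdot\log_2\log_\gamma n$.

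Finally, for \emph{homogeneous} concave valuations, such as Leontief, Cobb--Douglas and CES technologies with constant returns to scale, the worst-case ratio is $\Theta(\min\{k,\gamma,\ln n\})$ (Section~\ref{sec:homog}).

The analysis in~\cite{BLWZ} pays $1/j$ for the $j$-th position of a random arrival order. For substitutes we instead treat all positions between roughly $n/y^2$ and $n/y$ together, and show by a price argument that the whole block costs $\ln\gamma+O(1)$. Since $y$ is roughly squared from one block to the next, the number of blocks is doubly logarithmic.

\subsection{Related Works}

The closest work is that of Bei et al.~\cite{BLWZ}, whose bounds are, to our knowledge, the best previously known. We use their model and their analysis of a single arrival position (Lemma~\ref{lem:position}). They also compute a $(1+\epsilon)\alpha^*$-SVF allocation in polynomial time with high probability, provided the associated convex programs can be solved efficiently. Under the same assumption, all our upper bounds can therefore be achieved algorithmically up to a factor $1+\epsilon$.

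With transfers, Moulin~\cite{Mou92} showed that the Shapley value passes the stand-alone test when goods are sufficiently substitutable. Babaioff and Feige~\cite{BF19} study other divisions of the welfare in which no coalition gets more than it could produce alone. That the Shapley value of a submodular game has this property goes back to Shapley~\cite{Sha71}. The gross substitutes condition is due to Kelso and Crawford~\cite{KC82}. Its formulation through submodular indirect utilities, and the resulting submodularity of the welfare game, are known from Ausubel and Milgrom~\cite{AM02}; see Milgrom and Strulovici~\cite{MS09} for divisible goods.

We use two further standard tools. Integration over the level sets of a weight vector comes from polymatroid optimization~\cite{Edm70,Lov83}. Slicing a game by value levels appears in Littlechild and Owen~\cite{LO73} and in the linear analysis of~\cite{BLWZ}. In our single-item lower bound, the Shapley value of each slice is O'Neill's random arrival rule~\cite{ONe82}.

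\section{Preliminaries}

A set $M$ of $m$ divisible items, each in unit supply, is shared by a set $N$ of $n$ agents. Throughout, each valuation $v_i:[0,1]^m\to\bR_{\ge0}$ is concave, non-decreasing and continuous, with $v_i(\mathbf0)=0$. An allocation $(x_1,\dots,x_n)$ is feasible if $\sum_ix_i\le\one$; by monotonicity, leftovers can be handed out arbitrarily. Let $f(S)$ be the largest value of $\sum_{i\in S}v_i(x_i)$ over feasible allocations, and assume $f(N)>0$. For $u\in\bR^N$ and $G\subseteq N$ we write $u(G)=\sum_{i\in G}u_i$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $z^+=\max\{z,0\}$.

\subsection{Shapley Value Fairness}

Let the agents arrive in uniformly random order, and let $S_j$ be the set of the first $j$ arrivals. The \emph{contribution} of the $j$-th arrival is $f(S_j)-f(S_{j-1})\ge0$. The \emph{Shapley value} $\phi_i$ is the expected contribution of agent $i$, so $\phi(N)=f(N)$.

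\begin{definition}[Cost and Optimal Ratio]
The \emph{cost} $\|u\|$ of a vector $u\in\bR^N_{\ge0}$ is the infimum of all $c>0$ for which some feasible allocation satisfies $v_i(x_i)\ge u_i/c$ for every $i$. The optimal Shapley approximation ratio is $\alpha^*=\|\phi\|$.
\end{definition}

For weights $w\in\bR^N_{\ge0}$, let $\OPT(w)$ be the maximum of $\sum_iw_iv_i(x_i)$ over feasible allocations. The vectors dominated by an achievable utility profile form a closed, convex, downward closed set. Hence the separation theorem gives, for $c>0$,
\begin{equation}\label{eq:dual}
\|u\|\le c\quad\Longleftrightarrow\quad w\cdot u\le c\cdot\OPT(w)\ \text{ for all }w\in\bR^N_{\ge0}.
\end{equation}
In particular, the cost is monotone, positively homogeneous and subadditive. Equal weights show that $\alpha^*\ge1$.

The \emph{surplus} of agent $i$ at prices $p\in\bR^m_{\ge0}$ is $s_i(p)=\max_{x\in[0,1]^m}\{v_i(x)-p\cdot x\}$. It is non-negative and non-increasing in $p$. By Lagrangian duality,
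\begin{equation}\label{eq:price}
f(S)=\min_{p\ge0}\Bigl\{p\cdot\one+\sum_{i\in S}s_i(p)\Bigr\}.
\end{equation}
For each $S$ we fix a minimizer, called the \emph{clearing price} of $S$, and an optimal allocation $(x_i(S))_{i\in S}$.

\subsection{Structural Parameters}

An instance has $k$ \emph{types} if it has $k$ distinct valuations. It has \emph{fluctuation at most $\gamma$} if $v_i\le\gamma v_j$ pointwise for all $i,j$.\footnote{For linear valuations, \cite{BLWZ} measures $\gamma$ on each item among the agents who value that item. The same convention can be used here for separable valuations: $f$ and $\phi$ are sums over the items, and agents with no value for an item can be deleted from that item's game.} Each agent has \emph{caps} $d_i\in(0,1]^m$ with $v_i(x)=v_i(x\wedge d_i)$, where $d_i=\one$ is always allowed. We set $D=\max\{1,\max_e\sum_id_i(e)\}$, so that $1\le D\le n$.

The \emph{worst-case ratio} of a class is the supremum of $\alpha^*$ over its instances with $n$ agents, at most $k$ types, fluctuation at most $\gamma$, and any number of items. We state lower bounds in terms of $n$. Taking $n=\lfloor D\rfloor$ turns them into lower bounds in terms of $D$.

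We split the Shapley value by arrival position. Let $I_{ij}$ indicate that agent $i$ arrives $j$-th, and define
\[
\phi^j_i=\E\bigl[I_{ij}\,(f(S_j)-f(S_{j-1}))\bigr],\qquad
\tau^j_i=\E\bigl[I_{ij}\,v_i(x_i(S_j))\bigr].
\]
Then $\phi=\sum_j\phi^j$. The next lemma restates the results of \cite[Sections 3.1 and 3.2]{BLWZ} in this notation.

\begin{lemma}[Bei et al.]\label{lem:position}
For all $i$ and $j$ we have $\phi^j_i\le\tau^j_i\le v_i(\one)/n$ and $\|\tau^j\|\le1/j$. Moreover, $\alpha^*\le\ln D+2$.
\end{lemma}
\begin{proof}
Deleting the last arrival from the optimal allocation of $S_j$ leaves an allocation for $S_{j-1}$, so $\phi^j_i\le\tau^j_i$. Since $\E[I_{ij}]=1/n$, we have $\tau^j_i\le v_i(\one)/n$. Given $S_j$, the last arrival is uniform in $S_j$. Hence $w\cdot\tau^j=\frac1j\E[\sum_{i\in S_j}w_iv_i(x_i(S_j))]\le\OPT(w)/j$, and \eqref{eq:dual} gives $\|\tau^j\|\le1/j$.

Finally, $\sum_{j\le n/D}\tau^j_i\le v_i(d_i)/D\le v_i(d_i/D)$, and the bundles $d_i/D$ are feasible. So the positions $j\le n/D$ cost at most $1$ together. The others cost at most $\sum_{n/D<j\le n}1/j\le1+\ln D$.
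\end{proof}

When the fluctuation is at most $\gamma$, let $v=\min_iv_i$. This is a concave valuation with $v\le v_i\le\gamma v$ for every $i$. For real $B\ge1$, define
\[
V(B)=v(\one/B).
\]
By concavity, $B\cdot V(B)$ is non-decreasing in $B$.

\begin{lemma}\label{lem:fluct}
Suppose that the fluctuation is at most $\gamma$, and let $B\ge1$ and $c>0$.
\begin{enumerate}
\item[(a)] If $|S|\le B$, then $f(S)\le\gamma BV(B)$.
\item[(b)] If $B\ge n/D$, then $v_i(\one)\le\gamma^2(DB/n)V(B)$ for every $i$.
\item[(c)] If $0\le u_i\le cV(B)$ for every $i$ and $u(N)\le cBV(B)$, then $\|u\|\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $S\ne\emptyset$, Jensen's inequality gives $f(S)\le\gamma\sum_{i\in S}v(x_i(S))\le\gamma|S|V(|S|)\le\gamma BV(B)$.

(b) For every agent $l$ we have $v_i(\one)\le\gamma v_l(\one)=\gamma v_l(d_l)\le\gamma^2v(d_l)$. Averaging over $l$ gives $v_i(\one)\le\gamma^2V(n/D)$. Now use $(n/D)V(n/D)\le BV(B)$.

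(c) We may assume $V(B)>0$. Let $\kappa_i=u_i/(cV(B))\le1$ and $x_i=\kappa_i\one/B$. This allocation is feasible because $\sum_i\kappa_i\le B$. By concavity, $v_i(x_i)\ge\kappa_iV(B)=u_i/c$.
\end{proof}

\section{Shapley Value Fairness for Concave Valuations}\label{sec:concave}

We first determine the coefficient of $\ln n$ for every fixed fluctuation. In this section, $\theta=1-1/\gamma$.

\subsection{Improved Approximation for Bounded Valuations}

\begin{theorem}[Upper Bound]\label{thm:concave-upper}
Every instance with concave valuations and fluctuation at most $\gamma$ satisfies $\alpha^*\le\frac12(1-\frac1\gamma)\ln D+3\gamma$.
\end{theorem}

The factor $\frac12$ arises because roughly the first $n/\sqrt D$ positions can be paid for together. The factor $\theta$ arises because any other agent could have produced a $1/\gamma$ fraction of a newcomer's value.

\begin{proof}
If $D<\gamma$, Lemma~\ref{lem:position} gives $\alpha^*\le\ln\gamma+2\le3\gamma$. So assume $D\ge\gamma$, and let $B=n/\sqrt{\gamma D}$. Then $1\le n/D\le B\le n$.

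\emph{Early positions.} Let $u=\sum_{j\le B}\phi^j$. By Lemmas~\ref{lem:position} and~\ref{lem:fluct}(b),
\[
u_i\le\frac Bn\,v_i(\one)\le\frac{\gamma^2DB^2}{n^2}\,V(B)=\gamma V(B).
\]
By Lemma~\ref{lem:fluct}(a), $u(N)=\E[f(S_{\lfloor B\rfloor})]\le\gamma BV(B)$. Hence $\|u\|\le\gamma$ by Lemma~\ref{lem:fluct}(c).

\emph{Late positions.} Fix an agent $i$. For $0\le j<n$, let $F(j)$ be the average of $f$ over the $j$-element subsets of $N\setminus\{i\}$, and let $F(n)=f(N)$. Then $F$ is non-decreasing and $F(0)=0$.

Let $1\le j<n$, let $S\subseteq N\setminus\{i\}$ have $j-1$ elements, and let $l\notin S\cup\{i\}$. Handing the bundle of $i$ to $l$ shows that
\[
f(S\cup\{i\})-f(S)\le\theta\,v_i\bigl(x_i(S\cup\{i\})\bigr)+f(S\cup\{l\})-f(S).
\]
Averaging over $S$ and $l$ and dividing by $n$, we get
\[
\phi^j_i\le\theta\tau^j_i+\frac{F(j)-F(j-1)}{n}.
\]
This also holds for $j=n$, where $\phi^n_i=(F(n)-F(n-1))/n$. Summing over $j>B$ gives $\phi_i-u_i\le\theta\sum_{j>B}\tau^j_i+f(N)/n$. Since $f(N)/n\le\gamma V(n)$, equal division shows that the vector with all entries $f(N)/n$ costs at most $\gamma$. Therefore
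\[
\alpha^*\le2\gamma+\theta\sum_{B<j\le n}\frac1j
\le2\gamma+\theta\Bigl(1+\frac12\ln(\gamma D)\Bigr)
\le3\gamma+\frac\theta2\ln D.\qedhere
\]
\end{proof}

\subsection{Lower Bound with Two Agent Types}

\begin{theorem}[Lower Bound]\label{thm:concave-lower}
For every $\gamma>1$ there are instances with $n$ agents, two types of concave valuations and fluctuation at most $\gamma$ such that $\alpha^*\ge(\frac12-o(1))(1-\frac1\gamma)\ln n$ as $n\to\infty$.
\end{theorem}

In the construction, item $0$ is useful only together with a tool, and a small group of agents is more productive at using it. As more agents arrive, the tools are diverted one by one to another use. Each diversion reduces how much of item $0$ a single agent can process, so the small group is credited for the same item many times.

\begin{proof}
Fix $\epsilon\in(0,1/10)$, put $\eta=\epsilon^2$, and let $n$ be large. Let $n_1=\lfloor\sqrt n\rfloor$ and $B_r=(1+\epsilon)^rn^{1/2+\epsilon}$ for $r\ge0$. Let $R$ be the largest index with $B_R\le n$, so that $R\ge(\frac12-\epsilon)\frac{\ln n}{\epsilon}-1$. Define
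\[
c_r=\frac{n}{(1+\epsilon)n_1B_r}\quad(1\le r\le R),\qquad c_{R+1}=0,\qquad\delta_r=c_r-c_{r+1}.
\]
The items are $0,1,\dots,R$, and we call $1,\dots,R$ the tools. Consider two technologies,
\[
g(x)=\frac1\eta\sum_{r=1}^R\min\Bigl\{x(r),\frac1{B_r}\Bigr\},\qquad
h(x)=\min\Bigl\{x(0),\ \sum_{r=1}^R\min\Bigl\{\frac{x(r)}\eta,\delta_r\Bigr\}\Bigr\}.
\]
There are $n_1$ agents of type 1, with valuation $\max_{0\le x'\le x}\{g(x-x')+h(x')\}$. All others have type 2, which is defined in the same way with $h/\gamma$ in place of $h$. Both valuations are concave, non-decreasing and continuous, and the fluctuation is at most $\gamma$.

\emph{Step 1: the welfare function.} Let $\bar g(j)=\frac1\eta\sum_{s=1}^R\min\{1,j/B_s\}$. Consider a coalition $S$ of $j$ agents, $a$ of them of type 1, where $B_{r-1}\le j<B_r$ and $1\le r\le R$. We claim that
\begin{equation}\label{eq:tools}
f(S)\le\bar g(j)+1/\gamma+\theta ac_r,
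\end{equation}
with equality if $j\le(1-\eta)B_r$ and $ac_r\le1$.

For the inequality, let $z$ be the total amount of tools $1,\dots,r-1$ used in technology $h$. Since $j\ge B_s$ for each of these tools $s$, technology $g$ produces at most $\bar g(j)-z/\eta$. Let $H_1$ and $H_2$ be the sums of $h$ over the two types. Then $H_1+H_2\le1$ and $H_1\le ac_r+z/\eta$. Thus
\[
H_1+H_2/\gamma=\theta H_1+(H_1+H_2)/\gamma\le\theta ac_r+z/\eta+1/\gamma,
\]
which proves~\eqref{eq:tools}.

For equality, let each agent use $\min\{1/j,1/B_s\}$ of every tool $s$ in technology $g$. This produces $\bar g(j)$ and leaves at least $\eta$ of each tool $s\ge r$. We have $ac_r\le1$, and $jc_r\ge n/((1+\epsilon)^2n_1)\ge1$. So there are numbers $h_i\in[0,c_r]$, $i\in S$, that sum to $1$ and equal $c_r$ on type 1. For use in $h$, give agent $i$ an amount $h_i$ of item $0$ and $\eta\delta_sh_i/c_r$ of each tool $s\ge r$. This uses at most $\eta$ of each tool, and her value of $h$ is $h_i$. Equality follows.

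\emph{Step 2: the Shapley values.} Fix $r$ and a position $j$ with $B_{r-1}+1\le j\le(1-\eta)B_r$. Let $\mu=n_1B_r/n\ge n^\epsilon/2$, so that $1/c_r=(1+\epsilon)\mu$. Suppose that position $j$ holds the $a$-th arrival of type 1, with $a\le(1+\epsilon)\mu$. Applying \eqref{eq:tools} to $S_{j-1}$ and its equality case to $S_j$, we see that she contributes at least $\theta c_r$.

Position $j$ holds an agent of type 1 with probability $n_1/n$. Given this, $a-1$ is hypergeometric, with mean and variance at most $\mu$. By Chebyshev's inequality, $a\le(1+\epsilon)\mu$ with probability $1-o(1)$, uniformly in $r$ and $j$. For each $r$ there are at least $(\epsilon-2\epsilon^2)B_r-2$ such positions. For large $n$, the expected contribution of type 1 in these positions is therefore at least
\[
(1-o(1))(\epsilon-2\epsilon^2)B_r\cdot\frac{n_1}{n}\cdot\theta c_r\ge\theta\epsilon(1-4\epsilon).
\]
Summing over $r$, the Shapley values of type 1 add up to at least $(\frac12-O(\epsilon))\theta\ln n$.

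In any allocation, the agents of type 1 have total value at most $1+\frac{n_1}{\eta}\sum_{r\ge1}1/B_r\le1+n_1/(\eta\epsilon B_0)=1+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Shapley Value Fairness for Substitutes: Refined Bounds}\label{sec:subs}

The instance above relies on complementary items. We now show that the ratio is much smaller when items are substitutes.

\begin{definition}[Gross Substitutes]
A concave valuation satisfies \emph{gross substitutes} if its surplus is submodular, that is, $s_i(p\wedge p')+s_i(p\vee p')\le s_i(p)+s_i(p')$ for all $p,p'\in\bR^m_{\ge0}$.
\end{definition}

This expresses that raising the price of one item does not reduce the demand for the others~\cite{AM02,MS09}. Separable valuations $v_i(x)=\sum_ev_{i,e}(x(e))$ satisfy the condition with equality.

\begin{theorem}\label{thm:subs}
For concave gross substitutes valuations, the following hold.
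\begin{enumerate}
\item[(i)] Every instance with $k$ types has $\alpha^*\le k$.
\item[(ii)] Every instance with fluctuation at most $\gamma$, where $1<\gamma\le D$, has
\[
\alpha^*\le(\ln\gamma+8)(\log_2\log_\gamma D+4).
\]
\item[(iii)] For $k\ge1$ and $\gamma,n\ge2$, the worst-case ratio is $\Theta(\min\{k,\ln\gamma\cdot\ln(1+\log_\gamma n)\})$, with absolute constants.
\item[(iv)] If $k$ is unrestricted, the worst-case ratio is $\Theta(\ln\ln n)$ for every fixed $\gamma>1$. It is $(1+o(1))\ln\gamma\cdot\log_2\log_\gamma n$ when both $\gamma$ and $\log_\gamma n$ tend to infinity.
\end{enumerate}
All the lower bounds hold with a single item.
\end{theorem}

\subsection{Few Agent Types}

The upper bounds use gross substitutes only through the following standard facts~\cite{AM02,Mou92,Sha71}.

\begin{lemma}\label{lem:subs}
Under gross substitutes:
\begin{enumerate}
\item[(a)] $s_i(p\wedge p')\le s_i(p)+s_i(p')$ for all $i,p,p'$.
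\item[(b)] If all members of $G$ arrive after position $j\ge0$, their contributions sum to at most $f(S_j\cup G)-f(S_j)$. In particular, $\phi(G)\le f(G)$ for every $G\subseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $s_i\ge0$. For (b), let $p,p'$ be the clearing prices of two coalitions $S,S'$. Evaluate \eqref{eq:price} at $p\vee p'$ for $S\cup S'$ and at $p\wedge p'$ for $S\cap S'$. Submodularity of $s_i$ for $i\in S\cap S'$, and monotonicity of $s_i$ for the other agents, give $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. So $f$ is submodular. Hence a member of $G$ contributes at most her marginal value to the set formed by $S_j$ and the earlier members of $G$. These marginal values telescope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subs}(i)]
Let $G$ be the set of agents of one type, and let $i\in G$. By symmetry, Lemma~\ref{lem:subs}(b) and concavity, $\phi_i\le f(G)/|G|=v_i(\one/|G|)$. Give agent $i$ the bundle $\one/(k|G|)$. Doing so for every type is feasible and gives each agent at least $\phi_i/k$.
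\end{proof}

\subsection{Bounded Valuations}

We now prove Theorem~\ref{thm:subs}(ii). If $D\le\gamma^3$, it follows from Lemma~\ref{lem:position}, so assume $D>\gamma^3$. Let
\[
y_r=\gamma^{2+2^r},\qquad\text{so that}\qquad y_0=\gamma^3\quad\text{and}\quad y_r=y_{r-1}^2/\gamma^2.
\]
Let $R\ge1$ be the least index with $y_R\ge D$. Then $R\le\log_2\log_\gamma D+1$. Put $b_r=\lceil n/y_r\rceil$ for $0\le r<R$, and $b_R=0$. This sequence is non-increasing. For $r<R$ we have $y_r<n$, and so $n/y_r\le b_r\le2n/y_r$.

By Lemma~\ref{lem:position}, the positions after $b_0$ cost at most $\ln(n/b_0)\le3\ln\gamma$. Thus
\begin{equation}\label{eq:split}
\alpha^*\le3\ln\gamma+\|u\|,\qquad\text{where }u=\sum_{j\le b_0}\phi^j.
\end{equation}

For $1\le r<R$, let $p_r$ be the clearing price of the random set $S_{b_r}$. Let $a_r$ be a clearing price for $b_r$ copies of the valuation $v=\min_iv_i$; this only requires $v$ to be concave. Define the \emph{threshold prices}
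\[
q_r=p_r\wedge a_r\quad(1\le r<R),\qquad q_R=\mathbf0.
\]
The next lemma says that $q_r$ is not too high, while $\gamma q_r$ is high enough to leave every agent little surplus.

\begin{lemma}\label{lem:threshold}
In every arrival order:
\begin{enumerate}
\item[(a)] $q_r\cdot\one\le b_rV(b_r)$ for $1\le r<R$;
\item[(b)] $\frac{b_{r-1}}{n}\,s_i(\gamma q_r)\le8V(b_{r-1})$ for $1\le r\le R$ and all $i\in N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r<R$, and let $s$ be the surplus function of $v$. The optimal welfare of $b_r$ copies of $v$ is $b_rV(b_r)$, so $a_r\cdot\one+b_rs(a_r)=b_rV(b_r)$. This proves (a). Since $v_i\le\gamma v$, it also gives $s_i(\gamma a_r)\le\gamma s(a_r)\le\gamma V(b_r)$.

Similarly, $s_i(\gamma p_r)\le\gamma s_l(p_r)$ for every agent $l$. Averaging over $l\in S_{b_r}$ and using \eqref{eq:price} and Lemma~\ref{lem:fluct}(a), we get $s_i(\gamma p_r)\le\gamma f(S_{b_r})/b_r\le\gamma^2V(b_r)$. By Lemma~\ref{lem:subs}(a), $s_i(\gamma q_r)\le2\gamma^2V(b_r)$. As $b_rV(b_r)\le b_{r-1}V(b_{r-1})$ and $b_r\ge n/y_r$, it follows that
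\[
s_i(\gamma q_r)\le2\gamma^2\,\frac{y_rb_{r-1}}{n}\,V(b_{r-1}).
\]
For $r=R$ the same inequality follows from Lemma~\ref{lem:fluct}(b), because $s_i(\mathbf0)=v_i(\one)$, $b_{R-1}\ge n/D$ and $D\le y_R$. Part (b) now follows from $2\gamma^2y_r(b_{r-1}/n)^2\le8\gamma^2y_r/y_{r-1}^2=8$.
\end{proof}

For any prices $\mu$, Lemma~\ref{lem:subs}(b) and \eqref{eq:price} give $u(G)\le\mu\cdot\one+\sum_{i\in G}s_i(\mu)$. The key step is to charge only for the parts of $\mu$ that lie between $q_r$ and $\gamma q_r$. Define
\[
\ell_r(\mu)=\sum_{e\in M}\bigl(\min\{\mu(e),\gamma q_r(e)\}-q_r(e)\bigr)^+,
\]
and note that $\ell_R=0$.

\begin{lemma}\label{lem:group}
For every $G\subseteq N$ with $|G|\le b_0$ and every $\mu\in\bR^m_{\ge0}$,
\[
u(G)\le\sum_{i\in G}s_i(\mu)+\sum_{r=1}^{R-1}\E[\ell_r(\mu)]+8\sum_{r=0}^{R-1}\min\{|G|,b_r\}\,V(b_r).
\]
\end{lemma}
\begin{proof}
Assume $G\ne\emptyset$, and choose $\rho\in\{1,\dots,R\}$ with $b_\rho<|G|\le b_{\rho-1}$. We partition the first $b_0$ positions into $\rho$ blocks. For $1\le r<\rho$, block $r$ consists of positions $b_r+1,\dots,b_{r-1}$. Block $\rho$ consists of positions $1,\dots,b_{\rho-1}$. Fix an arrival order, let $G^{(r)}$ be the set of members of $G$ in block $r$, and put $\nu_r=\mu\wedge\gamma q_r$.

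Let $r<\rho$. By Lemma~\ref{lem:subs}(b), the agents of $G^{(r)}$ contribute at most $f(S_{b_r}\cup G^{(r)})-f(S_{b_r})$. Evaluate \eqref{eq:price} for the first coalition at $p_r\vee\nu_r$. Since $p_r$ is the clearing price of $S_{b_r}$ and $p_r\ge q_r$, the difference is at most
\[
\bigl((p_r\vee\nu_r)-p_r\bigr)\cdot\one+\sum_{i\in G^{(r)}}s_i(\nu_r)
\le\ell_r(\mu)+\sum_{i\in G^{(r)}}s_i(\nu_r).
\]
The agents of $G^{(\rho)}$ contribute at most
\[
f(G^{(\rho)})\le\nu_\rho\cdot\one+\sum_{i\in G^{(\rho)}}s_i(\nu_\rho)
\le q_\rho\cdot\one+\ell_\rho(\mu)+\sum_{i\in G^{(\rho)}}s_i(\nu_\rho).
\]
By Lemma~\ref{lem:subs}(a), $s_i(\nu_r)\le s_i(\mu)+s_i(\gamma q_r)$. Summing over the blocks and taking expectations, we obtain
\[
u(G)\le\sum_{i\in G}s_i(\mu)+\sum_{r=1}^{\rho}\E[\ell_r(\mu)]+\E[q_\rho\cdot\one]
+\sum_{r=1}^{\rho}\E\Bigl[\sum_{i\in G^{(r)}}s_i(\gamma q_r)\Bigr].
\]
The term $\E[q_\rho\cdot\one]$ is zero if $\rho=R$. Otherwise, by Lemma~\ref{lem:threshold}(a), it is at most $b_\rho V(b_\rho)=\min\{|G|,b_\rho\}V(b_\rho)$. Finally, $\E|G^{(r)}|\le|G|b_{r-1}/n$, and Lemma~\ref{lem:threshold}(b) holds in every order. So the $r$-th term of the last sum is at most $8|G|V(b_{r-1})=8\min\{|G|,b_{r-1}\}V(b_{r-1})$.
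\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subs}(ii)]
We bound $\|u\|$ using \eqref{eq:dual}. Fix $w\in\bR^N_{\ge0}$ and write $W=\OPT(w)$. Applying \eqref{eq:price} to the valuations $w_iv_i$ gives prices $\lambda$ with
\begin{equation}\label{eq:weighted}
W=\lambda\cdot\one+\sum_{i:\,w_i>0}w_is_i(\lambda/w_i).
\end{equation}
For $t>0$ let $G_t=\{i:w_i\ge t\}$, so that $w\cdot u=\int_0^\infty u(G_t)\,dt$. For $b\in\{1,\dots,n\}$, the sum of the $b$ largest weights is $\int_0^\infty\min\{|G_t|,b\}\,dt$. Dividing all items equally among the corresponding $b$ agents shows that
\begin{equation}\label{eq:top}
V(b)\int_0^\infty\min\{|G_t|,b\}\,dt\le W.
\end{equation}
Let $t^*$ be the $b_0$-th largest weight. By \eqref{eq:top}, $t^*b_0V(b_0)\le W$.

For $t\le t^*/\gamma$ we use $u(G_t)\le u(N)\le\gamma b_0V(b_0)$. For $t^*/\gamma<t\le t^*$ we use $u(G_t)\le f(G_t)\le W/t$. Together these give
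\[
\int_0^{t^*}u(G_t)\,dt\le(1+\ln\gamma)W.
\]

For $t>t^*$ we have $|G_t|<b_0$. We apply Lemma~\ref{lem:group} with $\mu=\lambda/t$ and integrate its three terms. Since $s_i$ is non-increasing, \eqref{eq:weighted} gives
\[
\int_0^\infty\sum_{i\in G_t}s_i(\lambda/t)\,dt\le\sum_{i:\,w_i>0}w_is_i(\lambda/w_i)\le W.
\]
The $e$-th summand of $\ell_r(\lambda/t)$ is the length of the set $\{z\in[q_r(e),\gamma q_r(e)]:tz\le\lambda(e)\}$. Exchanging the order of integration, we get, in every arrival order,
\[
\int_0^\infty\ell_r(\lambda/t)\,dt=\sum_{e:\,q_r(e)>0}\int_{q_r(e)}^{\gamma q_r(e)}\frac{\lambda(e)}{z}\,dz\le(\lambda\cdot\one)\ln\gamma\le W\ln\gamma.
\]
By \eqref{eq:top}, the third term integrates to at most $8RW$. Altogether,
\[
\|u\|\le(1+\ln\gamma)+1+(R-1)\ln\gamma+8R=2+R(\ln\gamma+8).
\]
With \eqref{eq:split}, this gives $\alpha^*\le(\ln\gamma+8)(R+3)\le(\ln\gamma+8)(\log_2\log_\gamma D+4)$.
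\end{proof}

\subsection{Lower Bound for a Single Item}

The repeated squaring in the upper bound also appears in a hard instance. We build a concave function with $R$ main linear pieces. On each piece, $J$ small groups of agents are more productive than everyone else. The pieces grow so quickly that the earlier ones are of almost no use in compensating these groups.

\begin{lemma}\label{lem:hard}
Let $\beta>1$, and let $R,J\ge1$ and $K\ge16$ be integers. For every $n\ge(K^2\beta)^{J2^{R+1}}$ there is an instance with one item, $n$ agents, at most $RJ+1$ types and fluctuation at most $\beta^J$ such that
\[
\alpha^*\ge RJ\,(1-1/\beta)(1-8/K).
\]
\end{lemma}
\begin{proof}
Let $C=K^{J+1}\beta^J$, $y_0=1$ and $y_r=C^ry_{r-1}^2$. By induction, $y_r=C^{2^{r+1}-r-2}$, so $y_R\le n$. Put $z_r=y_r/n$. The \emph{base} valuation has slope $1$ on $(0,z_0)$, slope $\beta^{-rJ}$ on $(z_{r-1},z_r)$ for $1\le r\le R$, and slope $0$ after $z_R$.

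For $1\le r\le R$ and $1\le j\le J$, the group $N_{r,j}$ has $g_rK^j$ agents, where $g_r=\lceil ny_{r-1}/y_r\rceil\le2ny_{r-1}/y_r$. Their valuation has the slopes of the base valuation, except that on $(z_{r-1},z_r)$ its slope is
\[
\sigma_{r,j}=\beta^{-(r-1)J-j+1}.
\]
All remaining agents have the base valuation. Each valuation is concave and lies between the base valuation and $\beta^J$ times it. Also,
\begin{equation}\label{eq:sizes}
\sum_{j=1}^J|N_{r,j}|\le4K^Jn\,y_{r-1}/y_r\le4K^JnC^{-r}.
\end{equation}
So the groups contain at most $4K^Jn/(C-1)\le n$ agents, and the instance is well defined.

\emph{Step 1: the Shapley values.} For $p>0$, let the demand $\xi_i(p)$ be the length of the interval on which the slope of $v_i$ exceeds $p$. Then $s_i(p)=\int_p^\infty\xi_i$. As demands are non-increasing, \eqref{eq:price} gives
\[
f(S)=\int_0^\infty f_p(S)\,dp,\qquad\text{where }f_p(S)=\min\Bigl\{1,\sum_{i\in S}\xi_i(p)\Bigr\}.
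\]
Thus $\phi$ is the integral of the Shapley values of the monotone games $f_p$.

Fix a group $N_{r,j}$, write $g=|N_{r,j}|$, and let $\sigma_{r,j}/\beta<p<\sigma_{r,j}$. The agents in $N_{r,1},\dots,N_{r,j}$ demand $z_r$, and all other agents demand $z_{r-1}$. Since $g_rz_r\ge y_{r-1}=nz_{r-1}\ge1$, we have $f_p(N)=1$. The total demand outside $N_{r,j}$ is at most
\[
g_rz_r(1+K+\dots+K^{j-1})\le\frac{gz_r}{K-1}.
\]
In the game $f_p$, an outsider contributes at most her demand, and she contributes nothing if at least $\lceil1/z_r\rceil$ members of $N_{r,j}$ precede her. The number of members preceding her is uniform on $\{0,\dots,g\}$, so she contributes with probability at most $2/(gz_r)$. Hence the outsiders' Shapley values in $f_p$ sum to at most $2/(K-1)\le3/K$. Integrating over this range of $p$ gives
\[
\phi(N_{r,j})\ge\sigma_{r,j}(1-1/\beta)(1-3/K).
\]

\emph{Step 2: the allocation.} Give weight $1/\sigma_{r,j}$ to the members of $N_{r,j}$, and weight $0$ to the base agents. By Step 1, $w\cdot\phi\ge RJ(1-1/\beta)(1-3/K)$. A member of $N_{r,j}$ has $v_i(x)\le z_{r-1}+\sigma_{r,j}x$, and $1/\sigma_{r,j}\le\beta^{rJ}$. By the first inequality in \eqref{eq:sizes},
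\[
\OPT(w)\le1+\sum_{r=1}^R4K^J\beta^{rJ}\,\frac{y_{r-1}^2}{y_r}
=1+4K^J\sum_{r=1}^RK^{-(J+1)r}\le1+\frac5K.
\]
The lemma follows from \eqref{eq:dual}, because $(1-3/K)/(1+5/K)\ge1-8/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subs}(iii)]
For the upper bound, take $D=n$ and use parts (i) and (ii). If $n<\gamma$, use Lemma~\ref{lem:position} in place of (ii), noting that then $\ln\gamma\cdot\ln(1+\log_\gamma n)\ge\ln2\cdot\ln n$.

For the lower bound, let $L=\log_2n$ and $\Lambda=\log_2\gamma\ge1$. If $k=1$ or $L<36$, the claimed bound is $O(1)$, and $\alpha^*\ge1$ suffices. Otherwise set
\[
J_0=\lfloor\min\{\Lambda,L/36\}\rfloor\ge1,\qquad R_0=\lfloor\log_2(L/(18J_0))\rfloor\ge1.
\]
If $\Lambda\ge L/36$, then $J_0\ge L/72\ge\frac1{72}\Lambda\ln(1+L/\Lambda)$. If $\Lambda<L/36$, then $J_0\ge\Lambda/2$ and $R_0=\Omega(\ln(1+L/\Lambda))$. In both cases $R_0J_0=\Omega(\Lambda\ln(1+L/\Lambda))$.

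Take $J=\min\{J_0,k-1\}$ and $R=\min\{R_0,\lfloor(k-1)/J\rfloor\}$. Then $RJ+1\le k$, $2^J\le\gamma$ and $18J2^R\le L$. So Lemma~\ref{lem:hard} applies with $\beta=2$ and $K=16$, and gives $\alpha^*\ge RJ/4\ge\frac18\min\{k-1,R_0J_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subs}(iv)]
Both upper bounds follow from part (ii). For fixed $\gamma>1$, apply Lemma~\ref{lem:hard} with $\beta=\gamma$, $J=1$, $K=16$ and $R=\log_2\ln n-O_\gamma(1)$.

For the leading constant, fix $\epsilon\in(0,1/2)$ and let $\gamma\ge2$. Take $J=\lceil(\ln\gamma)/\epsilon\rceil$, $\beta=\gamma^{1/J}$ and $K=\lceil8/\epsilon\rceil$. Since $1-e^{-z}\ge z(1-z)$ for $z\ge0$, we have $J(1-1/\beta)\ge(1-\epsilon)\ln\gamma$. Moreover $(K^2\beta)^J=\gamma^{O_\epsilon(1)}$, so we may choose $R=\log_2\log_\gamma n-O_\epsilon(1)$. Then
\[
\alpha^*\ge(1-\epsilon)^2\ln\gamma\cdot\bigl(\log_2\log_\gamma n-O_\epsilon(1)\bigr).\qedhere
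\]
\end{proof}

\section{Shapley Value Fairness for Homogeneous Valuations}\label{sec:homog}

A valuation is \emph{homogeneous} if $v_i(cx)=c\,v_i(x)$ for all $c\in[0,1]$. This class allows complementary items but has constant returns to scale. As for linear valuations, bounded fluctuation gives a bounded ratio, but the dependence on $\gamma$ is now linear.

\begin{theorem}\label{thm:homog}
Every instance with homogeneous concave valuations, $k$ types and fluctuation at most $\gamma$ has $\alpha^*\le\min\{k,\gamma\}$. For $n\ge2$, the worst-case ratio of this class is $\Theta(\min\{k,\gamma,\ln n\})$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Here $BV(B)=V(1)$ for all $B$. So $\phi(N)\le\gamma V(1)$ by Lemma~\ref{lem:fluct}(a), and Lemma~\ref{lem:fluct}(c) with $B=1$ gives $\alpha^*\le\gamma$.

Next, $v_i(x+x')=2v_i(\frac{x+x'}2)\ge v_i(x)+v_i(x')$ whenever $x+x'\le\one$. Merging the bundles of two agents of the same type therefore loses nothing. So among the set $G$ of agents of one type, only the first arrival contributes, and $\phi_i\le v_i(\one)/|G|$ for $i\in G$. Giving each $i\in G$ the bundle $\one/(k|G|)$ shows that $\alpha^*\le k$. The bound $O(\ln n)$ follows from Lemma~\ref{lem:position}.

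\emph{Lower bound.} Let $T=\lfloor\min\{k/2,\gamma-1,\log_{25}n\}\rfloor$. If $T=0$, then $\alpha^*\ge1$ suffices. Otherwise take items $0,1,\dots,T$ and let $v_0(x)=\frac1T\sum_{r=1}^Tx(r)$. For $1\le r\le T$, define two types:
\[
A_r:\ v_0(x)+\min\{x(0),x(r)\},\qquad B_r:\ v_0(x)+x(r).
\]
These valuations are homogeneous and concave, and lie between $v_0$ and $(T+1)v_0\le\gamma v_0$. The types $A_1,B_1,A_2,\dots,A_T,B_T$ have $5^{2T-1},5^{2T-2},\dots,5,1$ agents, respectively. The remaining agents are added to $A_1$.

Consider a non-empty coalition $S$. The terms $v_0$ yield $1$ in total in every complete allocation. Each item $r\ge1$ yields at most one further unit, and an agent of type $B_r$ can obtain this unit. The items $r\ge1$ for which $B_r$ is absent yield further value only together with item $0$, and hence at most one unit in total. Therefore
\[
f(S)=1+\#\{r:B_r\text{ is present}\}+\chi(S),
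\]
where $\chi(S)=1$ if, for some $r$, type $A_r$ is present and $B_r$ is absent, and $\chi(S)=0$ otherwise.

The first agent of type $A_r$ thus contributes at least $1$ if two conditions hold on her arrival: every type $B_s$ with $s<r$ is present, and no type listed after $A_r$ is present. A type with $a$ agents appears before a type with $b$ agents with probability at most $a/b$. So each condition fails with probability at most $\sum_{j\ge1}5^{-j}=1/4$. Hence the Shapley values of the types $A_1,\dots,A_T$ sum to at least $T/2$. Their total value in any allocation is at most $2$, so $\alpha^*\ge T/4$.
\end{proof}

\section{Conclusion}

Similarity among agents improves Shapley value fairness well beyond linear valuations, by an amount that depends on the valuation class. With constant fluctuation $\gamma>1$ and no limit on the number of types, the worst-case ratio is constant for homogeneous valuations, doubly logarithmic for gross substitutes, and logarithmic for general concave valuations. Having few types gives a bounded ratio in the first two classes, but not in the third.

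Two quantitative questions remain. For gross substitutes with a fixed $\gamma$, we have not determined the exact coefficient of $\ln\ln n$. For general concave valuations, we do not know how the coefficient of $\ln n$ moves from $\frac12$ to $1$ when $\gamma$ grows with $n$.

\appendix
\section{Lower Bound with Two Types and Two Items}\label{app:two}

By Theorem~\ref{thm:subs}(i), an instance with one item and two types has $\alpha^*\le2$. With a second item and unrestricted fluctuation, two types already attain the bound $\ln n+1$ of~\cite{BLWZ} up to an additive constant.

\begin{theorem}
For every even $n$ there is an instance with two items and two types of concave valuations such that $\alpha^*\ge\ln n-O(1)$.
\end{theorem}
\begin{proof}
There are $q=n/2$ agents of each type. Let $L=q+1$, and let $c_b=1/(b+b^{3/4})$ for $1\le b\le q$. Write a bundle as $(x,y)$. An agent of type 1 has value
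\[
\max\Bigl\{h\in[0,x]:\ \sum_{b=1}^qL^{-b}(h-c_b)^+\le y\Bigr\}.
\]
This is the minimum of $x$ and a continuous, increasing, concave function of $y$. An agent of type 2 has value $g(y)$, where $g(0)=0$, and $g$ has slope $L^q$ on $(0,\frac1q)$ and slope $L^b$ on $(\frac1{b+1},\frac1b)$ for $1\le b<q$.

Let $S$ have $a$ agents of type 1 and $b\ge1$ agents of type 2. We claim that
\begin{equation}\label{eq:two}
-1/q\le f(S)-b\,g(1/b)-\min\{1,ac_b\}\le0.
\end{equation}
This is clear for $a=0$, so let $a\ge1$. If type 1 holds a total of $z$ of the second item, then type 2 has value at most $b\,g(1/b)-L^bz$, and type 1 has value at most $\min\{1,ac_b+L^bz\}$. This gives the upper bound. Conversely, giving each agent of type 1 the value $\min\{c_b,1/a\}$ uses at most all of the first item, and an amount $z\le\sum_{b'>b}L^{-b'}\le L^{-b}/q\le1/(b+1)$ of the second. Sharing the rest equally gives each agent of type 2 at least $1/(b+1)$. Their total value is then $b\,g(1/b)-L^bz\ge b\,g(1/b)-1/q$.

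Now let $b$ be the number of agents of type 2 who precede the $a$-th arrival of type 1. By \eqref{eq:two}, this arrival contributes at least $c_b-1/q$ whenever $b\ge1$ and $ac_b\le1$. The variable $b$ is negative hypergeometric, with mean $aq/(q+1)\in[a-1,a]$ and variance
\[
\frac{aq(q+1-a)(2q+1)}{(q+1)^2(q+2)}\le2a.
\]
By Chebyshev's inequality, $|b-a|\le a^{3/4}/2$ with probability $1-O(a^{-1/2})$. In this event $b\ge a/2$, and so $a\le b+b^{3/4}\le a+O(a^{3/4})$. The expected contribution of this arrival is therefore at least $1/a-O(a^{-5/4})-1/q$.

Summing over $a\le q$, the Shapley values of type 1 add up to at least $\ln n-O(1)$. Their total value in any allocation is at most $1$, the supply of the first item.
\end{proof}

\end{document}
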